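# On the worst-case cost of Gaussian approximations of Gibbs posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequalities of Alquier, Ridgway and Chopin bound the risk of a variational approximation by the bound for the Gibbs posterior, plus a Kullback–Leibler remainder that has to be controlled case by case. We determine the worst-case size of this remainder for a Gaussian prior on $\mathbb R^d$ and full covariance Gaussian approximations. At inverse temperature $\lambda$, its leading term is at most $d\log(\lambda/d)$ for a class of non-convex and discontinuous losses, and $\frac d2\log\log(\lambda/d)$ for convex losses that are Lipschitz or smooth. We prove matching lower bounds, with $d-1$ in place of $d$ in the first case. In linear classification and ranking, the resulting oracle inequalities hold for every distribution of the data. Mean field approximations, in contrast, lose a multiplicative factor of order $d$ in the worst case.

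## 1 Introduction

Given a prior $\pi$, an empirical risk $r_n$ and an inverse temperature $\lambda>0$, the Gibbs posterior is
$$\hat\rho_\lambda(\mathrm d\theta)\propto \exp[-\lambda r_n(\theta)]\,\pi(\mathrm d\theta).$$
PAC-Bayesian theory (McAllester, 1999; Catoni, 2007) controls its risk without a model for the data. In practice it is often replaced by its variational Bayes (VB) approximation $\tilde\rho_\lambda$, the closest member of a tractable family $\mathcal F$.

The main theorem of Alquier, Ridgway and Chopin (2016), hereafter ARC, states that with high probability
$$\int R\,\mathrm d\tilde\rho_\lambda\le \mathcal B_\lambda+\frac2\lambda\inf_{\rho\in\mathcal F}\mathcal K(\rho,\pi_{\lambda/2}). \tag{1}$$
Here $R$ is the risk, $\mathcal B_\lambda$ is the oracle bound for $\hat\rho_\lambda$, and $\pi_\lambda\propto e^{-\lambda R}\pi$. The theorem does not bound the last term, which we call the variational gap. For classification and ranking, ARC obtain rates by assuming a regular design (their Assumptions A1 and A2). Their Remark 5.2 suggests that such an assumption is needed for the approximation to be meaningful.

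Later general theorems keep a condition of the same kind. Alquier and Ridgway (2020), Yang, Pati and Bhattacharya (2020), Zhang and Gao (2020) and Ohn and Lin (2024) require a member of $\mathcal F$ with small risk and small divergence from the prior. Khribch and Alquier (2024) remove a logarithmic factor by localization, and assume a localized form of that condition. The gap itself has been bounded for regular posteriors (Katsevich and Rigollet, 2024; Nguyen et al., 2026). These bounds are more accurate than ours when they apply, but they rely on smoothness and local curvature.

We bound the gap from the form of the loss, for a Gaussian prior and the family of all Gaussian distributions. For the 0–1 loss and **any** distribution of the data, (1) becomes
$$\int R\,\mathrm d\tilde\rho_\lambda\le \mathcal B_\lambda+(2+o(1))\,\frac{d\log(\lambda/d)}{\lambda},$$
where $o(1)\to0$ as $\lambda/d\to\infty$, uniformly in everything else. For convex losses, the remainder is $[d\log\log(\lambda/d)+O(d)]/\lambda$, and the Lipschitz or smoothness constant appears only inside the double logarithm. The usual argument, which places a small Gaussian at a minimizer, gives a single logarithm. The same remainders apply to the fast-rate inequality of ARC. We show that the gap bounds are sharp, and that no additive bound of this size holds for mean field families.

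The proof borrows two ideas from geometry. The first is the partition of space by randomly sampled hyperplanes (Clarkson, 1987; Haussler and Welzl, 1987). The second is the comparison of a log-concave measure with a Gaussian through the stochastic localization of Eldan (2013), due to Bizeul and Klartag (2025). They compare expectations of gauges, losing a factor that grows logarithmically with $d$. We adapt their method to obtain a dimension-free comparison of convex functions, with an exponentially small additive error. This uses the third moment bound of Letwin (2026).

Section 2 sets up the framework and Section 3 states the general results. Section 4 treats classification and ranking, and Section 5 treats convex losses. The proofs are in the Appendix.

## 2 PAC-Bayesian framework

The sample $(X_i,Y_i)_{i\le n}$ has marginal law $P$. We take $\Theta=\mathbb R^d$ and $\pi=\mathcal N(0,\vartheta^2I_d)$. We write $\overline R=\inf R$, $\rho(h)=\int h\,\mathrm d\rho$, and $\mathcal K$ for the Kullback–Leibler divergence. The letter $C$ denotes absolute constants, and $\varepsilon\in(0,1)$.

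Let $\pi[h]$ be the probability measure proportional to $e^{-h}\pi$, so that $\hat\rho_\lambda=\pi[\lambda r_n]$. Following ARC, $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$ are the non-degenerate Gaussian distributions with scalar, diagonal (mean field) and arbitrary covariance.

**Definition 2.1.** The variational gap of $h$ is $\mathcal G_{\mathcal F}(h)=\inf_{\rho\in\mathcal F}\mathcal K(\rho,\pi[h])$. The VB approximation $\tilde\rho_\lambda$ is a minimizer, assumed to exist, for $h=\lambda r_n$. Equivalently, it minimizes $\lambda\rho(r_n)+\mathcal K(\rho,\pi)$ over $\mathcal F$.

**Definition 2.2.** The Hoeffding assumption holds with $f=f(\lambda,n)$ if, for both signs,
$$\pi\big(\mathbb E\,e^{\pm\lambda(R-r_n)}\big)\le e^{f}.$$
The Bernstein assumption holds with $g=g(\lambda,n)\in[0,\lambda)$ if $R$ has a minimizer $\overline\theta$ and, for both signs,
$$\pi\Big(\mathbb E\exp\big\{\pm\lambda[R-\overline R-r_n+r_n(\overline\theta)]-g\,[R-\overline R]\big\}\Big)\le1.$$

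We have written the second assumption in the form used in the proofs of ARC. With infima over all probability measures, their bounds for the Gibbs posterior are
$$\mathcal B_\lambda=\inf_\rho\Big\{\rho(R)+2\,\frac{f+\mathcal K(\rho,\pi)+\log(2/\varepsilon)}\lambda\Big\},$$
$$\overline{\mathcal B}_\lambda=\inf_\rho\frac{(\lambda+g)\rho(R-\overline R)+2\mathcal K(\rho,\pi)+2\log(2/\varepsilon)}{\lambda-g}.$$
Their Theorems 4.2 and 4.3 state that, under the respective assumption and with probability at least $1-\varepsilon$,
$$\tilde\rho_\lambda(R)\le\mathcal B_\lambda+\frac2\lambda\,\mathcal G_{\mathcal F}\Big(\frac\lambda2R\Big),\qquad \tilde\rho_\lambda(R)-\overline R\le\overline{\mathcal B}_\lambda+\frac2{\lambda-g}\,\mathcal G_{\mathcal F}\Big(\frac{\lambda+g}2R\Big). \tag{2}$$

We now describe the losses that we cover. A half-space is a set $\{\theta:\langle a,\theta\rangle\ge b\}$, identified with $(a,b)\in\mathbb R^{d+1}$. It *separates* two points if it contains exactly one of them.

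**Definition 2.3.** A measurable function $h:\mathbb R^d\to\mathbb R$ is of *type* $(u,v)$ if $h=U+W$, where:

1. $U$ is convex and, for all $\theta$ and $y$,
$$U(\theta+y)+U(\theta-y)-2U(\theta)\le u\Big(\frac{\|y\|}{\vartheta\sqrt d}+\frac{\|y\|^2}{\vartheta^2d}\Big);$$
2. there is a measure $\tau$ on half-spaces, of mass at most $v$, such that for all $\theta$ and $\theta'$,
$$|W(\theta)-W(\theta')|\le D_\tau(\theta,\theta'):=\tau\{H:H\text{ separates }\theta,\theta'\}.$$

Here are the main examples.

- A convex $L$-Lipschitz function has type $(2L\vartheta\sqrt d,0)$.
- A convex function with $\beta$-Lipschitz gradient has type $(\beta\vartheta^2d,0)$.
- If $\phi$ is right-continuous with total variation $v$, then $\phi(\langle x,\cdot\rangle)$ has type $(0,v)$ for every $x$. This covers the 0–1, ramp and sigmoid losses, and the truncated quadratic loss.
- A $[0,1]$-valued function of the indicators of $k$ half-spaces has type $(0,k)$. This covers ranking and multiclass linear classification.

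Types add under sums and scale under positive multiples. They also pass to expectations, by integrating $U$, $W$ and $\tau$. The types of $R$ and $r_n$ can therefore be read off the loss.

## 3 General results

Put $\Lambda(t)=\log(e+t/d)$ and
$$\Psi(u,v)=d\Big[\Lambda(v)+\log\Lambda(v)+\tfrac12\log\Lambda(u+v)+15\Big].$$
The function $\Psi$ is nondecreasing in both arguments, and
$$\Psi(u,0)=\tfrac d2\log\log(e+u/d)+16d,\qquad \Psi(0,v)\le16\,d\log(e+v/d).$$

**Theorem 3.1.** *If $h$ is of type $(u,v)$, then $\mathcal G_{\mathcal F_3}(h)\le\Psi(u,v)$.*

The bound does not depend on the location, number or width of the modes of $\pi[h]$, nor on their prior mass.

### 3.1 Empirical bounds

**Corollary 3.2.** *Let $\mathcal F=\mathcal F_3$. For every sample such that $r_n$ is of type $(u,v)$, and every $\lambda>0$,*
$$\mathcal K(\tilde\rho_\lambda,\hat\rho_\lambda)\le\Psi(\lambda u,\lambda v).$$
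*Consequently, for every probability measure $\rho$ and every measurable $\phi\ge0$,*
$$\lambda\tilde\rho_\lambda(r_n)+\mathcal K(\tilde\rho_\lambda,\pi)\le\lambda\rho(r_n)+\mathcal K(\rho,\pi)+\Psi(\lambda u,\lambda v),$$
$$\tilde\rho_\lambda(\phi)\le\log\hat\rho_\lambda(e^\phi)+\Psi(\lambda u,\lambda v).$$

Thus the empirical bound of ARC (their Theorem 4.1) at $\tilde\rho_\lambda$ is within $\Psi/\lambda$ of its minimum over all distributions. The last inequality is the change of measure used by Zhang and Gao (2020). It transfers any exponential concentration of $\hat\rho_\lambda$ to a bound for $\tilde\rho_\lambda$, now at an explicit cost.

### 3.2 Oracle-type inequalities

**Theorem 3.3.** *Let $\mathcal F=\mathcal F_3$ and let $R$ be of type $(u,v)$. Under the Hoeffding assumption, with probability at least $1-\varepsilon$,*
$$\tilde\rho_\lambda(R)\le\mathcal B_\lambda+\frac{2\Psi(\lambda u,\lambda v)}\lambda.$$
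*Under the Bernstein assumption, with probability at least $1-\varepsilon$,*
$$\tilde\rho_\lambda(R)-\overline R\le\overline{\mathcal B}_\lambda+\frac{2\Psi(\lambda u,\lambda v)}{\lambda-g}.$$

No infimum over $\mathcal F$ remains. The Gaussian approximation competes with every distribution on $\Theta$.

### 3.3 Mean field approximations

The smaller families satisfy a multiplicative bound, under a mild condition on $R$.

**Theorem 3.4.** *Assume that, for all $\sigma\in(0,1]$,*
$$\iint|R(\theta+\sigma\theta')-R(\theta)|\,\pi(\mathrm d\theta)\pi(\mathrm d\theta')\le w\sigma. \tag{3}$$
*This holds with $w=v$ if $R$ is of type $(0,v)$, and with $w=L\vartheta\sqrt d$ if $R$ is $L$-Lipschitz. Let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_2$. Under the Hoeffding assumption, with probability at least $1-\varepsilon$,*
$$\tilde\rho_\lambda(R)-\overline R\le(d+2)(\mathcal B_\lambda-\overline R)+\frac{2d\,[\Lambda(\lambda w)+2]}\lambda.$$

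Theorem 4.3 below shows that a factor of order $d$ is necessary.

## 4 Application to classification and ranking

### 4.1 Preliminaries

Let the observations be i.i.d. in $\mathbb R^d\times\{0,1\}$. Put $f_\theta(x)=\mathbf 1_{\langle\theta,x\rangle\ge0}$ and $R(\theta)=P(f_\theta(X)\ne Y)$, with empirical counterpart $r_n$. Both functions are of type $(0,1)$: take for $\tau$ the true or empirical law of the half-space $\{\langle X,\cdot\rangle\ge0\}$.

By Lemmas 5.1 and 5.2 of ARC, the Hoeffding assumption holds with $f=\lambda^2/(2n)$. The Bernstein assumption holds with $g=M\lambda^2/(2n-\lambda)$, when this lies in $[0,\lambda)$, under the margin assumption
$$P\big(f_\theta(X)\neq f_{\overline\theta}(X)\big)\le M\,[R(\theta)-\overline R]\quad\text{for all }\theta.$$

### 4.2 Theoretical analysis

**Corollary 4.1.** *Let $\mathcal F=\mathcal F_3$, let $P$ be arbitrary, and put $K_\delta=-\log\pi(R\le\overline R+\delta)$ for $\delta\ge0$. Each statement below holds with probability at least $1-\varepsilon$.*

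*(i) For a given $\lambda>0$,*
$$\tilde\rho_\lambda(R)\le\overline R+\delta+\frac\lambda n+2\,\frac{K_\delta+\Psi(0,\lambda)+\log(2/\varepsilon)}\lambda.$$

*(ii) Under the margin assumption, for $\lambda=n/(M+1)$,*
$$\tilde\rho_\lambda(R)\le\overline R+3\delta+4(M+1)\,\frac{K_\delta+\Psi(0,n)+\log(2/\varepsilon)}n.$$

*(iii) Simultaneously for all $0<\beta<\lambda$,*
$$\tilde\rho_\lambda(R)\le\hat\rho_\beta(R)+\frac{\Psi(0,\lambda)}{\lambda-\beta}+C\sqrt{\frac{d+\log(1/\varepsilon)}n}.$$

By (i) and (ii), the ordinary prior mass condition is enough for VB. The set of good parameters need not contain a ball of any prescribed radius, and the design may be discrete or nearly collinear. Under Assumption A1 this set contains the cone over a spherical cap, and we recover the rates of ARC.

Statement (iii) compares actual risks and involves no prior mass. For $n\ge d$ and $\lambda\ge\sqrt{nd}\,\log(e+n/d)$, it gives
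$$\tilde\rho_\lambda(R)\le\hat\rho_{\lambda/2}(R)+C\sqrt{\frac{d+\log(1/\varepsilon)}{n}}.$$

**Remark 4.1.** The ranking loss in Section 7 of ARC depends on two half-spaces, so both ranking risks are of type $(0,2)$. Theorem 3.3 therefore applies to ranking without their Assumption A2.

### 4.3 Lower bounds

The logarithm in $\Psi(0,\lambda)$ is necessary, both in the gap and in the risk.

**Theorem 4.2.** *Let $d\ge2$, and assume that $L=\log\frac\lambda{d-1}$ exceeds a large absolute constant. There is a distribution $P$ such that*
$$\mathcal G_{\mathcal F_3}(\lambda R)\ge(d-1)(L-3\sqrt L).$$
*If moreover $n\ge\lambda^2/d$ and $\mathcal F=\mathcal F_3$, then with probability at least $1-e^{-d}$,*
$$\tilde\rho_\lambda(R)-\overline R\ge\frac{(d-1)(L-C\sqrt L)}\lambda,\qquad \hat\rho_\beta(R)-\overline R\le\frac{Cd\log L}\beta\quad\text{for all }0<\beta\le\lambda.$$

The remainder in the first part of Theorem 3.3 thus has the right order. Taking $\beta=\lambda/\sqrt L$ shows that Corollary 4.1(iii) has the right leading constant, up to the ratio $(d-1)/d$.

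Mean field approximations can do much worse.

**Theorem 4.3.** *For all $d\ge2$ and $\lambda>0$, there is a distribution $P$ with $\overline R=0$ and*
$$K_0\le\frac\lambda d+\frac12\log(\lambda+d)+6,$$
*for which the VB approximations on $\mathcal F_1$ and $\mathcal F_2$ satisfy $\tilde\rho_\lambda(R)\ge3/8$ for every sample.*

Take $\lambda=\sqrt{nd}$, fix $d$ and let $n$ grow. Along these distributions, the Gibbs posterior and its full covariance approximation have risk at most $2/d+o(1)$, while the mean field risk stays above $3/8$. The caution in Remark 5.2 of ARC is therefore justified for $\mathcal F_1$ and $\mathcal F_2$, but not needed for $\mathcal F_3$.

## 5 Application to convex losses

**Corollary 5.1.** *Let the loss be a convex, 1-Lipschitz function of $\langle\theta,X\rangle$, such as the hinge or logistic loss, and let $\mathcal F=\mathcal F_3$. For every sample,*
$$\mathcal K(\tilde\rho_\lambda,\hat\rho_\lambda)\le\frac d2\log\log\Big(e+\frac{2\lambda\vartheta}{n\sqrt d}\sum_{i=1}^n\|X_i\|\Big)+16d.$$
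*If $R$ and $\mathbb E\|X\|$ are finite, Theorem 3.3 applies with*
$$\Psi(\lambda u,\lambda v)=\frac d2\log\log\Big(e+\frac{2\lambda\vartheta\,\mathbb E\|X\|}{\sqrt d}\Big)+16d.$$

With $\lambda=n$, the first bound covers the ordinary posterior in logistic regression, even for separable or collinear data.

**Remark 5.1.** Let $\nu\propto e^{-V}$ with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. Theorem 3.1, applied with $\vartheta^2=1/\alpha$ and $h=V-\alpha\|\cdot\|^2/2$, gives
$$\inf_{\rho\in\mathcal F_3}\mathcal K(\rho,\nu)\le\tfrac d2\log\log(e+\beta/\alpha)+16d.$$
The standard bound, obtained from a Gaussian centred at the mode, is $\frac d2\log(\beta/\alpha)$.

**Theorem 5.2.** *Let $\vartheta=1$. For each $d$ there is a distribution $P$ whose hinge risk $R$ is of type $(1,0)$ and satisfies, for all $\lambda\ge Cd$,*
$$\mathcal G_{\mathcal F_3}(\lambda R)\ge\tfrac d2\log\log(\lambda/d)-2d.$$

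The worst-case gap over functions of type $(\lambda,0)$ is therefore $\frac d2\log\log(\lambda/d)+O(d)$.

## 6 Discussion

For the losses considered here, the variational gap no longer has to be assumed small. It obeys an explicit bound whose leading terms are attained. The choice of covariance structure matters: the full covariance family pays an additive term, whereas the mean field family may pay a factor $d$.

Our results are restricted to Gaussian priors and families, and they concern the global optimum of the variational objective. For non-convex losses we make no claim about finding it efficiently. Definition 2.3 does not cover the bilinear model that ARC use for matrix completion. The numerical constants have not been optimized.

## A Proofs

### A.1 Preliminary remarks

We repeatedly use the identity
$$\mathcal K(\rho,\pi[h])=\rho(h)+\mathcal K(\rho,\pi)+\log\pi(e^{-h}) \tag{4}$$
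and the Donsker–Varadhan inequality $\rho(\phi)\le\mathcal K(\rho,\nu)+\log\nu(e^\phi)$. Taking $\nu=\pi$ and $\phi=\|\theta\|^2/(4\vartheta^2)$ gives
$$\rho(\|\theta\|^2)/\vartheta^2\le4\mathcal K(\rho,\pi)+2d. \tag{5}$$

We also use the following known results. "Isotropic" means centred with identity covariance.

**(F1)** An isotropic log-concave real random variable has density at most 1, and is nonnegative with probability at least $1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

**(F2)** A probability measure with a log-concave density with respect to $\pi$ has covariance at most $\vartheta^2I$ (Brascamp and Lieb, 1976).

**(F3)** Suppose that a suitably measurable class of sets has at most $\Pi$ traces on any $2N$ points, and that $N\ge8/\eta$. The probability that an i.i.d. sample of size $N$ misses some set of the class having probability greater than $\eta$ is at most $2\Pi\,2^{-\eta N/2}$ (Haussler and Welzl, 1987; Blumer et al., 1989).

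**(F4)** In linear classification, $\sup_\theta|R-r_n|\le C\sqrt{(d+\log(1/\varepsilon))/n}$ with probability at least $1-\varepsilon$ (Boucheron et al., 2013, Chapters 6 and 13).

**(F5)** Let $\nu$ be isotropic and log-concave with bounded support, and let $B$ be a standard Brownian motion. There is a continuous adapted process $(\nu_t)_{t\ge0}$ of log-concave probability densities, with the same support and $\nu_0=\nu$, such that
$$\mathrm d\nu_t(x)=\nu_t(x)\,\langle A_t^{-1/2}(x-a_t),\mathrm dB_t\rangle.$$
Here $a_t$ and $A_t\succ0$ are the mean and covariance of $\nu_t$ (Eldan, 2013, Section 2).

**(F6)** If $Z$ is isotropic and log-concave and $\|y\|=1$, then $\|\mathbb E[\langle Z,y\rangle ZZ^T]\|_{\rm HS}^2\le8$ (Letwin, 2026, Theorem 1.2 and the proof of Theorem 1.1).

**(F7)** Let $(S_t)$ be a bounded, continuous, adapted matrix process with $S_tS_t^T\succeq r^2I$. If $F$ is convex with polynomial growth, then $\mathbb EF(rB_T)\le\mathbb EF(\int_0^TS_t\,\mathrm dB_t)$ (Bizeul and Klartag, 2025, Proposition 3.2).

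Facts (F5)–(F7) are needed only when $u>0$, so Section 4 does not depend on them. Fact (F6) with another absolute constant also follows from the KLS theorem (Bizeul, Klartag and Lehec, 2026). Using that version would change only the number 15 in $\Psi$.

### A.2 Two geometric lemmas

**Lemma A.1.** *Let $\mu$ be a probability measure with bounded support and a log-concave density with respect to $\pi$. Let $b$ and $\Sigma$ be its mean and covariance. For an integer $p\ge1$, put $s=1/(20\sqrt p)$ and $\gamma=\mathcal N(b,s^2\Sigma)$. Then:*

*(a) $\mathcal K(\gamma,\pi)\le\mathcal K(\mu,\pi)+d\log(1/s)$;*

*(b) $\gamma(H)\le4\mu(H)+e^{-p/2}$ whenever $H$ or its complement is a half-space;*

*(c) $\gamma(U)\le\mu(U)+ue^{-p/2}$ for every $U$ as in Definition 2.3.*

*Proof.* (a) Gaussian laws maximize entropy at fixed covariance. So the entropy of $\mu$ exceeds that of $\gamma$ by at most $d\log(1/s)$. Moreover $\gamma(\|\theta\|^2)\le\mu(\|\theta\|^2)$.

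(b) Apart from trivial cases and null sets, $H=\{\xi\ge t\}$ for an affine function $\xi$ with mean 0 and variance 1 under $\mu$. If $t\le1/10$, then (F1) gives $\mu(H)\ge1/e-1/10\ge1/4$, and the claim follows. Otherwise, since $\xi\sim\mathcal N(0,s^2)$ under $\gamma$, we have $\gamma(H)\le e^{-1/(200s^2)}=e^{-2p}$.

(c) If $u=0$, then $U$ is affine and there is equality. In general, apply (F5) to the law $\nu$ of $\Sigma^{-1/2}(\theta-b)$ under $\mu$.

*Step 1: negative moments of $A_t$.* Let $M_{k,t}=\int z_k\,zz^T\,\nu_t(\mathrm dx)$, where $z=A_t^{-1/2}(x-a_t)$. Itô's formula gives
$$\mathrm da_t=A_t^{1/2}\mathrm dB_t,\qquad \mathrm dA_t=\sum_{k=1}^dA_t^{1/2}M_{k,t}A_t^{1/2}\,\mathrm dB_{k,t}-A_t\,\mathrm dt.$$
The third moment tensor is symmetric, so (F6) gives $\sum_k\|M_{k,t}y\|^2\le8$ for every unit vector $y$. That is, $\sum_kM_{k,t}^2\preceq8I$.

For symmetric $M$, the second derivative of $A\mapsto\operatorname{tr}A^{-p}$ in the direction $A^{1/2}MA^{1/2}$ is
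$$p\sum_{i=0}^p\operatorname{tr}\big(A^{-i}MA^{-(p-i)}M\big)\le p(p+1)\operatorname{tr}(A^{-p}M^2).$$
For the inequality, diagonalize $A$ and use $x^iy^{p-i}\le\frac ipx^p+(1-\frac ip)y^p$. The drift of $\operatorname{tr}A_t^{-p}$ is therefore at most
$$[p+4p(p+1)]\operatorname{tr}A_t^{-p}\le9p^2\operatorname{tr}A_t^{-p}.$$
Hence $e^{-9p^2t}\operatorname{tr}A_t^{-p}$ is a nonnegative local supermartingale, and
$$\mathbb E\operatorname{tr}A_t^{-p}\le d\,e^{9p^2t}.$$

*Step 2: correcting the small eigenvalues.* Put $T=1/(25p)$. Let $Q_t=(\frac12I-A_t^{1/2})_+$ be the matrix positive part, and let $\zeta=\int_0^TQ_t\,\mathrm dB_t$. The nonzero eigenvalues of $Q_t$ are at most $1/2$, and they correspond to eigenvalues of $A_t$ below $1/4$. So $\operatorname{tr}Q_t^2\le4^{-p}\operatorname{tr}A_t^{-p}$, and
$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le d\,4^{-p}e^{9p/25}\le d\,e^{-p}. \tag{6}$$

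*Step 3: comparison.* Let $F(x)=U(b+\Sigma^{1/2}x)$, and let $\xi$ be a subgradient of $F$ at 0. By (F2), $\|\Sigma^{1/2}x\|\le\vartheta\|x\|$. Combining Definition 2.3 with $F(-x)\ge F(0)-\langle\xi,x\rangle$ gives
$$F(x)\le F(0)+\langle\xi,x\rangle+u\big(\|x\|/\sqrt d+\|x\|^2/d\big).$$
Jensen's inequality gives $F(0)\le\mu(U)$. With (6), we get $\mathbb EF(\zeta)\le\mu(U)+2ue^{-p/2}$.

The process $\nu_t(F)$ is a bounded martingale, so $\mathbb EF(a_T)\le\mathbb E\,\nu_T(F)=\mu(U)$.

Finally, apply (F7) to $S_t=(A_t^{1/2}+Q_t)/2\succeq I/4$. Since $\sqrt T/4=s$,
$$\gamma(U)=\mathbb EF(B_T/4)\le\mathbb EF\Big(\frac{a_T+\zeta}2\Big)\le\frac{\mathbb EF(a_T)+\mathbb EF(\zeta)}2\le\mu(U)+ue^{-p/2}.\qquad\square$$

**Lemma A.2.** *Let $\tau$ have mass at most $v$. Then $\mathbb R^d$ can be partitioned into $N_*$ convex sets, each of $D_\tau$-diameter at most $d$, with*
$$\log N_*\le d\,[\Lambda(v)+\log\Lambda(v)+\log(41e)].$$

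*Proof.* The case $\tau=0$ is trivial. Otherwise, put $x=e+v/d$, $\Lambda=\log x$ and $N=\lceil40dx\Lambda\rceil\le41dx\Lambda$. Draw $N$ independent half-spaces from the normalized measure $\tau$.

Any $j\ge d$ half-spaces of $\mathbb R^d$ produce at most $\sum_{i\le d}\binom ji\le(ej/d)^d$ membership patterns. So the semialgebraic class of sets $\{H:H\text{ separates }\theta,\theta'\}$, indexed by $(\theta,\theta')$, has at most $(2eN/d)^{2d}$ traces on $2N$ half-spaces.

Since $e\Lambda\le x$ and $\Lambda\ge1$, we have $\log_2(2eN/d)\le\log_2(82x^2)\le9.3\Lambda$. With $\eta=1/x$, the probability in (F3) is at most $2^{1+18.6d\Lambda-20d\Lambda}<1$.

There are therefore $N$ half-spaces such that any two points separated by none of them satisfy $D_\tau\le v/x\le d$. Their membership patterns partition $\mathbb R^d$ into at most $(eN/d)^d\le(41ex\Lambda)^d$ convex sets. $\square$

### A.3 Proofs of Section 3

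*Proof of Theorem 3.1.* Write $h=U+W$. One cell of the partition in Lemma A.2 has $\pi[h]$-mass at least $1/N_*$. Intersecting it with a large ball gives a bounded convex set $E$ with $\pi[h](E)\ge1/(2N_*)$. Fix $\theta_0\in E$ and let $\mu\propto\mathbf 1_Ee^{-U}\pi$.

On $E$ we have $W\ge W(\theta_0)-d$. Also $\log\pi(\mathbf 1_Ee^{-U})=-\mu(U)-\mathcal K(\mu,\pi)$. Hence
$$\log\pi(e^{-h})\le\log(2N_*)+d-W(\theta_0)-\mu(U)-\mathcal K(\mu,\pi). \tag{7}$$

Let $\gamma$ be given by Lemma A.1 with $p=\lceil2\Lambda(u+v)\rceil\le3\Lambda(u+v)$. For a half-space $H$, let $H'$ be whichever of $H$ and its complement does not contain $\theta_0$. By Fubini's theorem and Lemma A.1(b),
$$\gamma(W)-W(\theta_0)\le\int\gamma(H')\,\tau(\mathrm dH)\le4\int D_\tau(\theta,\theta_0)\,\mu(\mathrm d\theta)+ve^{-p/2}\le4d+ve^{-p/2}.$$
Insert this bound, (7) and Lemma A.1(a),(c) into (4):
$$\mathcal K(\gamma,\pi[h])\le\log(2N_*)+5d+(u+v)e^{-p/2}+d\log(20\sqrt p).$$
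By the choice of $p$, $(u+v)e^{-p/2}\le d$. The result follows because $\log2+\log(41e)+6+\log(20\sqrt3)<15$. $\square$

*Proof of Corollary 3.2.* Apply Theorem 3.1 to $\lambda r_n$. The two consequences follow from (4) and from the Donsker–Varadhan inequality. $\square$

*Proof of Theorem 3.3.* The functions $\frac\lambda2R$ and $\frac{\lambda+g}2R$ are both of type $(\lambda u,\lambda v)$. Apply Theorem 3.1 in (2). $\square$

*Proof of Theorem 3.4.* The Lipschitz case of (3) is immediate. Next, condition on $\theta'$ and bound the Gaussian density by its maximum. This shows that a fixed half-space separates $\theta$ and $\theta+\sigma\theta'$ with probability at most $\sigma$. Integrating over $\tau$ gives (3) for type $(0,v)$.

Put $h=\frac\lambda2(R-\overline R)\ge0$, $\nu=\pi[h]$ and $\Gamma=-\log\pi(e^{-h})$. Then $\mathrm d\nu/\mathrm d\pi\le e^\Gamma$ and $\nu(h)+\mathcal K(\nu,\pi)=\Gamma$. Let $\sigma=e^{-\Gamma-\Lambda(\lambda w)}$ and $\rho_\theta=\mathcal N(\theta,\sigma^2\vartheta^2I)$. By (3) and (5),
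$$\int\rho_\theta(h)\,\nu(\mathrm d\theta)\le\nu(h)+e^\Gamma\lambda w\sigma\le\nu(h)+d,$$
$$\int\mathcal K(\rho_\theta,\pi)\,\nu(\mathrm d\theta)\le\frac{\nu(\|\theta\|^2)}{2\vartheta^2}+d\log\frac1\sigma\le2\mathcal K(\nu,\pi)+d+d\Gamma+d\Lambda(\lambda w).$$
Averaging (4) over $\theta\sim\nu$ gives
$$\mathcal G_{\mathcal F_2}(h)\le\mathcal G_{\mathcal F_1}(h)\le(d+1)\Gamma+d\,[\Lambda(\lambda w)+2].$$
The two-sided Hoeffding assumption forces $f\ge0$, so $2\Gamma/\lambda\le\mathcal B_\lambda-\overline R$. We conclude with (2). $\square$

### A.4 Proofs of Section 4

*Proof of Corollary 4.1.* For (i) and (ii), use Theorem 3.3 and evaluate the infima at $\rho=\pi(\cdot\mid R\le\overline R+\delta)$, for which $\mathcal K(\rho,\pi)=K_\delta$. In (ii), $M\lambda^2/(2n-\lambda)=M\lambda/(2M+1)$, so we may take $g=\lambda/2$.

For (iii), Jensen's inequality gives
$$\mathcal K(\rho,\hat\rho_\lambda)=\mathcal K(\rho,\hat\rho_\beta)+(\lambda-\beta)\rho(r_n)+\log\hat\rho_\beta\big(e^{-(\lambda-\beta)r_n}\big)\ge(\lambda-\beta)\,[\rho(r_n)-\hat\rho_\beta(r_n)].$$
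Take $\rho=\tilde\rho_\lambda$, then apply Corollary 3.2 and (F4). $\square$

In the next two proofs we take $\vartheta=1$. This is no restriction, since the risks and the families are invariant under scaling.

*Proof of Theorem 4.2.* Put $k=d-1$ and
$$\eta=\frac1L,\qquad N=\Big\lceil\frac{e^L}{2(L-2\sqrt L)}\Big\rceil,\qquad\Delta=\frac\lambda{2Nk}=\frac{e^L}{2N}.$$
For large $L$,
$$L-2\sqrt L-1\le\Delta\le L-2\sqrt L,\qquad L-\sqrt L\le\log N\le L. \tag{8}$$

*Step 1: the distribution.* For $0\le i<N$, let $a_i=i/(N\sqrt k)$ and $b_i=(i+\eta)/(N\sqrt k)$. With $(e_j)$ the canonical basis, let $P$ be uniform on the $2Nk$ points
$$(e_j-a_ie_d,\,1),\qquad(e_j-b_ie_d,\,0),\qquad1\le j\le k,\quad0\le i<N.$$
The two points with indices $(i,j)$ are both correctly classified exactly when $a_i\theta_d\le\theta_j<b_i\theta_d$. This forces $\theta_d>0$. For fixed $j$ these events are disjoint; call their union $E_j$. Then
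$$R\ge\frac12-\frac1{2Nk}\sum_{j\le k}\mathbf 1_{E_j},$$
with equality when $\theta_d>0$. Thus $\overline R=\frac12-\frac1{2N}$, attained on $\bigcap_jE_j$. By symmetry $\pi(R)=\frac12$. Therefore
$$\lambda(R-\overline R)\ge\Delta\sum_{j\le k}(1-\mathbf 1_{E_j}),\qquad\lambda\,\pi(R-\overline R)=k\Delta. \tag{9}$$

*Step 2: prior mass.* The event $\theta_d\in[\sqrt k,2\sqrt k]$ has prior probability at least $e^{-3k}$. Given such a $\theta_d$, the event $E_j$ asks $\theta_j$ to lie in a subset of $[0,2]$ of length at least $\eta$. This has probability at least $\eta e^{-3}$, independently over $j$. Hence
$$K_0\le k(\log L+6). \tag{10}$$

*Step 3: Gaussian distributions.* Let $\rho\in\mathcal F_3$. Put $q_j=\rho(E_j)$, $q=\frac1k\sum_jq_j$, $S=\rho(\theta_d^2)$ and $\omega=\max(1,\sqrt{S/k})$. Let $\sigma_j^2$ be the conditional variance of $\theta_j$ given $\theta_d$.

A unimodal density $\varphi$ satisfies $\sum_{i\in\mathbb Z}\varphi(y+iT)\le1/T+\sup\varphi$. Indeed, a superlevel set of length $l$ contains at most $l/T+1$ of the points $y+iT$, and we integrate over the levels.

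Apply this to the conditional density of $\theta_j$ given $\theta_d>0$, with $T=\theta_d/(N\sqrt k)$. Integrating over $y\in[0,\eta T]$, and then over $\theta_d$, gives
$$q_j\le\eta\Big(1+\frac\omega{N\sigma_j}\Big).$$
So $q_j\ge2\eta$ implies $1/\sigma_j\ge N/\omega$. In all cases,
$$\log_+(1/\sigma_j)\ge(q_j-2\eta)\log N-\log\omega.$$
By the chain rule, and superadditivity of $\mathcal K$ with respect to a product measure,
$$\mathcal K(\rho,\pi)\ge\frac{S-1-\log S}2+\sum_{j\le k}\frac{\sigma_j^2-1-\log\sigma_j^2}2\ge\frac S4-\frac{k+1}2+\sum_{j\le k}\log_+\frac1{\sigma_j}.$$
Since $k\log\omega\le S/4$ and $2\eta\log N\le2$, we obtain $\mathcal K(\rho,\pi)\ge k(q\log N-3)$. With (8) and (9),
$$J(\rho):=\lambda\rho(R-\overline R)+\mathcal K(\rho,\pi)\ge k\big(\Delta+q\sqrt L-3\big). \tag{11}$$
By (4), $\mathcal K(\rho,\pi[\lambda R])\ge J(\rho)-K_0$. The lower bound on the gap follows from (8), (10) and (11).

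*Step 4: the risks.* By (F4) and $n\ge\lambda^2/d$, we have $\lambda\sup|R-r_n|\le Ck$ with probability at least $1-e^{-d}$. We work on this event.

Comparing the VB objective at $\tilde\rho_\lambda$ and at $\pi\in\mathcal F_3$ gives $J(\tilde\rho_\lambda)\le J(\pi)+Ck=k\Delta+Ck$. By (11), $q\le C/\sqrt L$ for $\rho=\tilde\rho_\lambda$. Then (9) gives
$$\lambda\tilde\rho_\lambda(R-\overline R)\ge k\Delta(1-q)\ge k(L-C\sqrt L).$$
Similarly, comparing $\hat\rho_\beta$ with $\pi(\cdot\mid R=\overline R)$ gives $\beta\hat\rho_\beta(R-\overline R)\le K_0+Ck$ for all $\beta\le\lambda$. We conclude with (10). $\square$

*Proof of Theorem 4.3.* Let $a=(1,\dots,1)/\sqrt d$, and let $b$ be a unit vector orthogonal to $a$. Put
$$t=\sqrt{32(\lambda+d)},\qquad\eta=\frac{e^{-\lambda/d-1/2}}{8t}.$$
Let $Y=1$, and let $X=\eta b\pm a$ with equal probabilities. Then $R=0$ on the wedge $E=\{|\langle a,\theta\rangle|\le\eta\langle b,\theta\rangle\}$, and $R\ge1/2$ elsewhere. The wedge has angle $2\arctan\eta$, so $\pi(E)\ge\eta/4$. This gives the bound on $K_0$.

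Write $\rho=\tilde\rho_\lambda$. Since $\pi\in\mathcal F_1$ and $0\le r_n\le1$, we have $\mathcal K(\rho,\pi)\le\lambda$. The covariance of $\rho$ is diagonal, so the variance $s^2$ of $\langle a,\theta\rangle$ is the average of the coordinate variances. By the arithmetic–geometric mean inequality, $\mathcal K(\rho,\pi)\ge d[\log(1/s)-1/2]$. Thus $s\ge e^{-\lambda/d-1/2}$.

By (5) and Markov's inequality,
$$\rho(E)\le\rho(\|\theta\|>t)+\rho(|\langle a,\theta\rangle|\le\eta t)\le\frac{4\lambda+2d}{t^2}+\frac{\eta t}s\le\frac14.$$
Hence $\rho(R)\ge3/8$. $\square$

### A.5 Proofs of Section 5

*Proof of Corollary 5.1.* The functions $r_n$ and $R$ are convex, with Lipschitz constants $\frac1n\sum_i\|X_i\|$ and $\mathbb E\|X\|$. Apply Corollary 3.2 and Theorem 3.3 with $v=0$. $\square$

*Proof of Theorem 5.2.* Let $X$ be uniform on $\{e_1,\dots,e_d\}$, and let $Y$ be an independent uniform sign. The hinge risk is
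$$R(\theta)=\mathbb E(1-Y\langle\theta,X\rangle)_+=1+\frac1{2d}\sum_{j=1}^d(|\theta_j|-1)_+.$$
It is convex and $1/(2\sqrt d)$-Lipschitz, hence of type $(1,0)$.

Put $L=\log(\lambda/d)$. We have $\pi[\lambda R]=\nu^{\otimes d}$, where $\nu$ has density $Z^{-1}\exp[-\frac12e^L(|t|-1)_+]$ with respect to $\mathcal N(0,1)$. The constant $Z$ is at least the standard normal mass of $[-1,1]$, so $Z\ge e^{-1/2}$.

By superadditivity, it suffices to show that $\mathcal K(\gamma,\nu)\ge\frac12\log L-2$ for every $\gamma=\mathcal N(m,\sigma^2)$. Let $\Phi$ be the standard normal distribution function. For every $m$, $\gamma(|t|\ge2)\ge\Phi(-2/\sigma)$. So (4) gives
$$\mathcal K(\gamma,\nu)\ge\tfrac12e^L\,\Phi(-2/\sigma)+\big(\log(1/\sigma)-\tfrac12\big)_+-\tfrac12.$$
If $\sigma\le2/\sqrt L$, the right-hand side is at least $\frac12\log L-\log2-1\ge\frac12\log L-2$. Otherwise it is at least $\frac12e^L\Phi(-\sqrt L)-\frac12$, which exceeds $\frac12\log L$ for large $L$. $\square$
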